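# Central Path Oscillation and Iteration-Complexity for Bipartite Matching and Unit-Capacity Flows

Claude

*Autonomous unpublished manuscript*

**Summary.** We show that the square-root iteration bound for path-following interior-point methods is attained on maximum bipartite matching, with 0/1 data and no redundant constraint. We construct simple bipartite graphs with $n$ vertices and $m=\Theta(n^2)$ edges on which one coordinate of the logarithmic central path oscillates $\Omega(\sqrt m)$ times while the duality gap falls by less than half. Any method whose whole trajectory stays coordinatewise within a fixed factor of this path needs $\Omega(\sqrt m)=\Omega(n)$ straight steps on such graphs. For directed unit-capacity maximum flow we also allow the barrier weights to change freely, provided their ratio stays at most $\rho$. A feasible trajectory starting from a large duality gap may then need $\Omega(\sqrt{m/\rho})$ straight steps to reach 90% of the optimum. For $\rho\ge2$ this count is sharp up to a logarithmic factor.

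**Key words:** Linear programming, central path, interior-point methods, bipartite matching, maximum flow, total curvature

## 1 Introduction

Let $G$ be a bipartite graph with $n$ vertices and $m$ edges, and consider the maximum matching problem

$$\max\ \sum_e x_e\quad\text{such that}\quad x_e\ge0,\qquad z_v:=1-\sum_{e\ni v}x_e\ge0. \tag{1.1}$$

Its central path consists of the maximizers $x(t)$, $t>0$, of

$$t\sum_e x_e+\sum_e\ln x_e+\sum_v\ln z_v. \tag{1.2}$$

For a linear program with $\nu$ inequalities, here $\nu=m+n$, the duality gap at $x(t)$ is $\nu/t$. Path-following methods halve it in $O(\sqrt\nu)$ iterations [16]. Observed iteration counts are much smaller, so one may suspect that only artificial descriptions of a polytope come near this bound.

The known lower bounds leave room for that suspicion. Todd and Ye [17] obtained order $\nu^{1/3}$ for a class of long-step methods. Building on [6, 7], Deza, Terlaky, and Zinchenko [8] bent the central path along the $r$-dimensional Klee–Minty cube using $O(r^34^r)$ redundant constraints. They bounded from below its total curvature, that is, the length of the curve traced by its unit tangent. They also pointed out that preprocessing should delete the added constraints. Nematollahi and Terlaky [15] reduced the number of constraints to $O(r4^r)$. Mut and Terlaky [14] used redundant cubes to force $\nu^{1/2-\epsilon}$ predictor-corrector iterations for a constant reduction of the gap. The exponential lower bounds of [1, 3] require data with exponentially many bits.

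Matchings and flows are a natural test, because for them the bound has been beaten. Mądry [13] reached $\tilde O(m^{3/7})$ iterations for unit capacities, and Kathuria, Liu, and Sidford [11] reached $m^{1/3+o(1)}$. The method of Lee and Sidford [12] takes $\tilde O(\sqrt n)$ iterations. All three reweight the barrier, and the first two also modify the graph. Are such changes necessary, or would a better analysis of the ordinary central path do? We know of no earlier lower bound near $\sqrt m$ for either problem.

As in [1, 2, 3], we count the pieces of a trajectory that stays entirely in a neighborhood of the central path. We allow each piece to be a polynomial arc of degree at most $d$, which covers higher-order predictors. There are two main results.

1. **Matching** (Theorem 2.3 and its corollaries). For each fixed $K$ there are dense simple bipartite graphs on which a trajectory that stays coordinatewise within a factor $K$ of the central path needs $\Omega(\sqrt m/d)$ arcs for one halving of the gap. This part of the path has total curvature $\Omega(\sqrt m)$, and no inequality in (1.1) is redundant. For straight steps the bound matches the classical upper bound up to a constant. It is linear in $n$, whereas the Hopcroft–Karp algorithm [10] needs $O(\sqrt n)$ phases.

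2. **Flows** (Theorem 4.1). On certain planar acyclic unit-capacity networks, a feasible trajectory from a large duality gap to a 90%-optimal flow needs $\Omega(\sqrt{m/\rho}/d)$ arcs if its complementarity products always have ratio at most $\rho$. On the standard formulation, a polynomial improvement over $\sqrt m$ with arcs of bounded degree therefore requires polynomially unbalanced weights.

Section 2 introduces the graphs, gives conditions under which the central path oscillates, and derives the consequences. Section 3 chooses parameters that meet these conditions. Section 4 treats flows, and Section 5 concludes.

## 2 Sufficient Conditions for an Oscillating Central Path

Formulas (1.1) and (1.2) make sense for any simple graph $H$. A strictly feasible $x$ equals $x(t)$ exactly when

$$\frac1{x_{uv}}=q_u+q_v\ \text{ for every edge }uv,\qquad\text{where } q_v:=\frac1{z_v}-\frac t2. \tag{2.1}$$

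The bipartite double cover of $H$ has vertices $v',v''$ for each vertex $v$, and edges $u'v''$, $u''v'$ for each edge $uv$. By (2.1), its central path is obtained by giving both copies of an edge its value in $H$. It therefore suffices to construct a graph $H$ that need not be bipartite.

Let $k\ge3$. The vertices of $H$ are partitioned into classes $U_0,\dots,U_{k+1}$ and $W_1,\dots,W_k$, with $|U_{k+1}|=|U_k|$. A *block* is a nonempty simple bipartite graph between two classes that is regular on each side. The edges of $H$ form the following blocks:

- for $i=1,\dots,k$, two *sparse* blocks joining $U_{i-1}$ to $U_i$ and to $W_i$;
- for $i=1,\dots,k$, a *dense* block joining $U_i$ to $W_i$, with degree $D_i$ on $W_i$;
- a 2-regular block joining $U_k$ to $U_{k+1}$.

Our conditions involve positive numbers $g_0,\dots,g_k$, $F_1,\dots,F_k$, and $h_0,\dots,h_{k-1}$. For the class sizes we require

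$$\begin{aligned}
&|U_0|=F_1\ge2g_0,\\
&|U_i|-|W_i|=F_i+2g_i\le|W_i|/4 &&(1\le i\le k),\\
&F_{i+1}\ge2F_i+3g_i &&(1\le i<k).
\end{aligned}\tag{2.2}$$

Let $\varepsilon_i$ be such that the two sparse blocks from $U_{i-1}$ to $U_i\cup W_i$ have at most $\varepsilon_ig_{i-1}$ edges in total. Put

$$\bar D_i:=\frac{D_i|W_i|}{|W_i|-F_i-g_i},\qquad h:=h_{k-1}.$$

For the degrees we require

$$D_i\ge h_{i-1}+2\varepsilon_i,\qquad h_i\ge h_{i-1}+\bar D_i\qquad(1\le i<k), \tag{2.3}$$

$$D_k\ge8h,\qquad \bar D_k\le D_k+\frac h2,\qquad \varepsilon_k\le\frac h2,\qquad \frac{|U_i|}{g_i}\le\frac h4\quad(0\le i\le k). \tag{2.4}$$

These conditions imply $h_i\ge2h_{i-1}$, $\sum_{i<k}\varepsilon_i\le h/2$, and $h\ge8$. Set $t_0:=2D_k-4h$ and $t_1:=2D_k+4h$, so that $t_1/t_0\le5/3$.

**Proposition 2.1.** *Assume (2.2)–(2.4) and let $t\in[t_0,t_1]$. At $x(t)$, the number $q_v$ is constant on each class. Its values $q_i$ on $U_i$ satisfy*

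$$|q_{k-1}-(t/2-D_k)|\le h. \tag{2.5}$$

*Moreover, for $i=1,\dots,k$ there is $\sigma_i=\sigma_i(t)\in[D_i,\bar D_i]$ such that*

$$0<q_{i-1}+\min\{q_i,\ \sigma_i-q_i\}\le\varepsilon_i. \tag{2.6}$$

*Proof.* We maximize (1.2) under additional restrictions, prove the estimates at that maximizer, and then show that it is $x(t)$.

Consider strictly feasible points that are constant on each block. Write $\zeta(C):=\sum_{v\in C}z_v$ for a class $C$. Call such a point *tight* if $\zeta(C)\le g_i$ for every class $C$ with index $i\le k$.

Let $\alpha_i,\beta_i,\gamma_i$ be the sums of $x$ over the blocks $U_{i-1}U_i$, $U_{i-1}W_i$, and $U_iW_i$. Put $f_i:=\alpha_i+\beta_i$, and let $f_{k+1}$ be the sum over the block $U_kU_{k+1}$. Summing the definition of $z_v$ over each class gives

$$\begin{aligned}
f_1&=F_1-\zeta(U_0),\\
\gamma_i&=|W_i|-\beta_i-\zeta(W_i),\\
f_{i+1}&=F_i+2g_i+\beta_i-\alpha_i+\zeta(W_i)-\zeta(U_i).
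\end{aligned}\tag{2.7}$$

At a tight point, induction using (2.2) and $|\beta_i-\alpha_i|\le f_i$ yields

$$g_{i-1}\le f_i\le F_i,\qquad |W_i|-F_i-g_i\le\gamma_i\le|W_i|,\qquad g_k\le f_{k+1}\le|U_k|/2, \tag{2.8}$$

for $1\le i\le k$. Tight points exist. Indeed, prescribe $\zeta(C)=g_i$ for the classes with index $i\le k$, and solve (2.7) successively with $\alpha_i=\beta_i$. The same induction gives (2.8), and hence strict feasibility.

The function (1.2) attains its maximum over the tight points, since it tends to $-\infty$ at the boundary of the polytope. At the maximizer, let $\lambda(C)\ge0$ be Lagrange multipliers for the linear constraints $\zeta(C)\le g_i$, and let $\lambda(U_{k+1}):=0$. Define

$$q(C):=\frac{|C|}{\zeta(C)}-\lambda(C)-\frac t2,\qquad q_i:=q(U_i).$$

For a block between $C$ and $C'$ with $w$ edges and sum $X$, stationarity reads

$$w/X=q(C)+q(C'). \tag{2.9}$$

For the dense block, (2.8) and (2.9) give $\sigma_i:=q_i+q(W_i)\in[D_i,\bar D_i]$. For the sparse blocks, (2.9) shows that $q_{i-1}+q_i$ and $q_{i-1}+q(W_i)$ are positive, and that

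$$g_{i-1}\le f_i\le\frac{\varepsilon_ig_{i-1}}{q_{i-1}+\min\{q_i,q(W_i)\}}.$$

This proves (2.6).

For the last block, (2.8) and (2.4) give

$$1\le q_{k+1}+t/2\le2,\qquad 0<q_k+q_{k+1}\le2|U_k|/g_k\le h/2.$$

Hence $|q_k-t/2|\le h/2$, and so

$$D_k-t/2-h/2\le\sigma_k-q_k\le D_k-t/2+h.$$

Since $|t/2-D_k|\le2h$ and $t/2\ge6h$, we have $-5h/2\le q(W_k)\le3h<q_k$. Now (2.6) for $i=k$ proves (2.5).

It remains to show that the multipliers vanish. By (2.5), $|q_{k-1}|\le3h$. By (2.6), $-q_i<q_{i-1}\le|q_i|+\varepsilon_i$. Thus $|q_i|\le7h/2$ for $0\le i<k$, and $q(W_i)>-q_i\ge-7h/2$ for $1\le i<k$. Every class with index $i\le k$ therefore satisfies

$$q(C)+t/2\ge5h/2.$$

If $\lambda(C)$ were positive, then $\zeta(C)=g_i$ and $q(C)+t/2<|C|/g_i\le h/4$, a contradiction. So all multipliers vanish, (2.9) becomes (2.1), and the maximizer is $x(t)$. □

By (2.6), $q_{i-1}$ is approximately a V-shaped function of $q_i$. Each level therefore doubles the number of oscillations.

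**Proposition 2.2.** *Assume (2.2)–(2.4). Let $e$ join $U_0$ to $U_1$, and let $J:=2^{k-2}$. There are $\tau_0<\dots<\tau_J$ in $[t_0,t_1]$ at which $x_e$ is alternately at least $1/\varepsilon_1$ and at most $1/(3h_0)$, beginning with one or the other.*

*Proof.* Call $q_i$ *low* if $q_i\le-h_i/2$ and *high* if $q_i\ge h_i$. By (2.5), $q_{k-1}$ is low at $t_0$ and high at $t_1$. For $1\le i<k$, conditions (2.3) and (2.6) give three implications:

- if $q_i$ is low, then $q_{i-1}>-q_i\ge h_{i-1}$, so $q_{i-1}$ is high;
- if $q_i$ is high, then $q_{i-1}>q_i-\sigma_i\ge h_{i-1}$, so $q_{i-1}$ is high;
- if $q_i=D_i/2$, then $q_{i-1}\le\varepsilon_i-D_i/2\le-h_{i-1}/2$, so $q_{i-1}$ is low.

Between a low and a high value, the continuous function $q_i(t)$ takes the value $D_i/2$. Thus $j$ alternations of $q_i$ produce $2j$ alternations of $q_{i-1}$, and $q_1$ alternates $J$ times.

By (2.1), $1/x_e=q_0+q_1$. When $q_1$ is low, it attains the minimum in (2.6), so $q_0+q_1\le\varepsilon_1$. When $q_1$ is high, $q_0$ is also high, so $q_0+q_1\ge3h_0$. □

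**Theorem 2.3.** *There is an absolute constant $\delta>0$ with the following property. For every $K\ge1$ and $k\ge3$ there is a simple bipartite graph of minimum degree at least two, with $n=\Theta(2^k)$ vertices and $m=\Theta(4^k)$ edges, together with an edge $e$ and parameters*

$$\tau_0<\dots<\tau_J\le\tfrac53\tau_0,\qquad J=2^{k-2},\qquad \tau_0=\Theta(n),$$

*such that $x_e(\tau_j)$ alternates between values at least $\delta$ and values at most $\delta/(3K^2)$. The implied constants depend only on $K$.*

*Proof.* Section 3 constructs a graph $H$ of the stated size and minimum degree that satisfies (2.2)–(2.4), with $\varepsilon_1=96\cdot2^{28}$, $h_0=K^2\varepsilon_1$, and $t_0=\Theta(2^k)$. Apply Proposition 2.2, put $\delta:=1/\varepsilon_1$, and pass to the double cover. □

*Remark 2.1.* No inequality of (1.1) is redundant for these graphs. The vector equal to $-1$ on one edge and zero elsewhere violates only the sign constraint of that edge. The indicator vector of two edges at $v$ violates only the constraint of $v$.

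The mechanism nevertheless comes from [6, 7, 8]. If the small terms $\zeta$ are ignored, (2.7) turns $\alpha_i,\beta_i\ge0$ into $|f_{i+1}-F_i-2g_i|\le f_i$. These inequalities define a cube of Klee–Minty type, whose doubling pattern also recalls Zadeh's networks [18]. The dense block acts on this cube as the redundant inequality $\beta_i\le|W_i|$ repeated $D_i|W_i|$ times. In the graph, each repetition is the sign constraint of a different variable.

A *$K$-close trajectory* is a continuous curve $(\hat x(\theta),t(\theta))$ such that

$$K^{-1}x_e(t(\theta))\le\hat x_e(\theta)\le Kx_e(t(\theta))\quad\text{for all }e\text{ and }\theta.$$

**Corollary 2.4.** *On the graphs of Theorem 2.3, consider a $K$-close trajectory from $t\le\tau_0$ to $t\ge\tau_J$. If $\hat x$ consists of polynomial arcs of degree at most $d$, then it has at least $J/d=\Omega(\sqrt m/d)$ arcs.*

*Proof.* The trajectory first reaches the parameters $\tau_0,\dots,\tau_J$ in this order. At those moments $\hat x_e$ alternates between values at least $\delta/K$ and values at most $\delta/(3K)$. Choose a level strictly between these two numbers that differs from the value of $\hat x_e$ on every arc where $\hat x_e$ is constant. This level is attained at least $J$ times in total, and at most $d$ times on each arc. □

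*Remark 2.2.* The usual Euclidean neighborhoods give $K$-close trajectories. Write $\xi$ for the vector of the $\nu$ primal slacks and $s$ for the complementary dual variables. Any two feasible pairs satisfy

$$(\xi-\xi')^T(s-s')=0. \tag{2.10}$$

For a strictly feasible pair put $\mu:=\xi^Ts/\nu$ and $t:=1/\mu$. Let $r_i:=\xi_i/\xi_i(t)$ and $r_i':=s_i/s_i(t)$. By (2.10), $\sum_i(r_i+r_i')=2\nu$. With $\psi(r):=r-1-\ln r\ge0$, it follows that

$$\sum_i\big(\psi(r_i)+\psi(r_i')\big)=-\sum_i\ln\frac{\xi_is_i}{\mu}.$$

A bound on the right-hand side confines every $r_i$ to an interval $[1/K,K]$ that does not depend on $\nu$. In the neighborhood $\|(\xi_is_i/\mu-1)_i\|_2\le\beta<1$, the right-hand side is at most $\beta^2/(2-2\beta)$. Corollary 2.4 thus applies to every method whose trajectory stays there, however it computes its directions.

**Corollary 2.5.** *On the graphs of Theorem 2.3, the central path has total curvature $\Omega(\sqrt m)$ over $[\tau_0,\tau_J]$.*

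*Proof.* Differentiating $\xi_is_i=1/t$ shows that the vectors $(t\dot\xi_i/\xi_i)_i$ and $(t\dot s_i/s_i)_i$ sum to $-\mathbf 1$. They are orthogonal by (2.10), so each has norm at most $\sqrt\nu$. All coordinates of $x$ are at most one, and hence $\|\dot x\|\le\sqrt\nu/t$. The lengths $\ell_j$ of the path over $[\tau_{j-1},\tau_j]$ therefore sum to at most $\sqrt\nu\ln(5/3)<\sqrt\nu$.

On these intervals $x_e$ changes by at least $2\delta/3$, with alternating signs. By the mean-value theorem, the $e$-coordinate of the unit tangent takes successive values of alternating signs and of magnitudes at least $2\delta/(3\ell_j)$. Its variation, and hence the total curvature, is at least

$$\frac{2\delta}3\sum_{j=1}^J\frac1{\ell_j}\ge\frac{2\delta J^2}{3\sqrt\nu}=\Omega(\sqrt m).\qquad\square$$

## 3 Finding Sizes and Degrees Satisfying Conditions (2.2)–(2.4)

A fixed relative loss at each of the $k$ levels would lower the exponent $1/2$. We allow a loss of order $1/a_i$ at level $i$, where

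$$a_i:=2^{\,7+\lfloor\min\{i,\,k-i\}/5\rfloor},\qquad i=0,\dots,k.$$

Then

$$\sum_{i=0}^k\frac1{a_i}\le\frac{20}{128},\qquad a_i\le128\cdot2^{\min\{i,\,k-i\}/5},\qquad \frac{a_{i-1}}{a_i}\in\{\tfrac12,1,2\}. \tag{3.1}$$

A block with $w$ edges between classes of sizes $p$ and $p'$ exists whenever both sizes divide $w$ and $w\le pp'$. To construct it, join vertex $j\in\{0,\dots,p-1\}$ to the $w/p$ consecutive residues modulo $p'$ that start at $jw/p$.

### 3.1 Choosing the Class Sizes

Let $M$ be a multiple of 128, to be fixed below, and put $g_i:=M2^i/a_i$. These are integers, and $g_i/g_{i-1}\in\{1,2,4\}$. Put $F_1:=M$, and let $F_{i+1}$ be the least multiple of $g_{i+1}$ that is at least $2F_i+3g_i$. Define

$$|U_0|:=M,\qquad |W_i|:=a_iM2^i=a_i^2g_i,\qquad |U_i|:=|W_i|+F_i+2g_i.$$

The recursion gives

$$\frac{F_{i+1}}{M2^{i+1}}\le\frac{F_i}{M2^i}+\frac3{2a_i}+\frac1{a_{i+1}}.$$

By (3.1), $F_i/(M2^i)\le1/2+50/128$. Consequently

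$$F_i+2g_i\le M2^i=|W_i|/a_i. \tag{3.2}$$

This proves (2.2). It also gives $|U_i|\le2a_i^2g_i$, which holds for $i=0$ as well.

Each class with index $i\le k$ has size divisible by $g_i$. For $C\in\{U_i,W_i\}$ we may therefore give the block $U_{i-1}C$ exactly $|U_{i-1}||C|/g_{i-1}$ edges. Since

$$\frac{|U_{i-1}|\,(|U_i|+|W_i|)}{g_{i-1}^2}\le2a_{i-1}^2\cdot3a_i^2\cdot4\le96a_i^4,$$

we can take $\varepsilon_i:=96a_i^4$. In particular, $\varepsilon_1=96\cdot2^{28}$.

### 3.2 Choosing the Degrees

Put $h_0:=K^2\varepsilon_1$. For $1\le i<k$, let $D_i$ be the least multiple of $|U_i|/g_i$ that is at least $h_{i-1}+2\varepsilon_i$, and put

$$h_i:=h_{i-1}+(1+2/a_i)D_i.$$

Let $D_k$ be the least multiple of $|U_k|/g_k$ that is at least $8h$.

By (3.2), $\bar D_i\le(1+2/a_i)D_i$ for $1\le i\le k$, which proves (2.3). We have $h\ge2\varepsilon_i$ for $1\le i<k$, and $a_0=a_k$ is the smallest of the $a_i$. Hence $h\ge192a_i^4$ for all $i$. This gives the last two conditions in (2.4), and also $D_k\le9h$. Then $\bar D_k-D_k\le18h/128<h/2$, which completes (2.4).

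### 3.3 Bounding the Size of the Graph

For $i<k$ we have $D_i\le h_{i-1}+194a_i^4$, and so $h_i\le2(1+1/a_i)h_{i-1}+200a_i^4$. By (3.1),

$$h_0\le\frac{h_i}{2^i}\le B:=e^{20/128}\Big(h_0+200\cdot2^{28}\sum_{j\ge1}2^{-j/5}\Big).$$

The constant $B$ depends only on $K$. Let $M$ be the least multiple of 128 that is at least $B$. Then $D_i\le5B2^i\le|U_i|$ for $1\le i\le k$. Also $|U_i|$ divides $D_i|W_i|$, because $g_i$ divides $|W_i|$. The dense blocks therefore exist.

The sparse blocks and the last block give every vertex degree at least two. By (3.1), the number of vertices is $\Theta(M\sum_ia_i2^i)=\Theta(2^k)$. The number of edges is at most the square of this and at least $D_k|W_k|=\Omega(4^k)$. Finally, $12h\le t_0\le14h$, so $t_0=\Theta(2^k)$. This completes the proof of Theorem 2.3.

## 4 Weighted Central Paths for Unit-Capacity Flows

Consider maximum flow from a source $v^+$ to a sink $v^-$ in a directed graph with $m$ arcs. The constraints are $0\le f_e\le1$ and conservation at the other vertices. A dual solution consists of potentials $\pi$ with $\pi(v^+)=1$ and $\pi(v^-)=0$, and multipliers $s_e^\pm\ge0$ with

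$$s_e^+-s_e^-=\pi(u)-\pi(v)\quad\text{for }e=(u,v).$$

The duality gap is the sum of the $2m$ products $s_e^+(1-f_e)$ and $s_e^-f_e$.

Call a strictly feasible pair *$\rho$-balanced* if its largest product is at most $\rho$ times its smallest. Call a flow $\rho$-balanced if it belongs to such a pair. These flows are exactly the points on the central paths of weighted logarithmic barriers whose weights have ratio at most $\rho$. For suitable constant $\rho$ they include the two-sided $\ell_\infty$ neighborhoods of the ordinary central path.

### 4.1 A Lower Bound

Fix $\rho\ge1$ and an integer $N\ge10$. A *link* is a directed path of two unit arcs through its own middle vertex. On the vertices $v^+,v^-,c,b_0,\dots,b_N$ place:

- $2N$ links for each of the pairs $(v^+,c)$, $(c,v^-)$, $(v^+,b_0)$, and $(b_0,v^-)$;
- $\lceil12\rho N\rceil$ links from $b_{j-1}$ to $b_j$, for $j=1,\dots,N$;
- one link from $b_j$ to $c$, whose flow we denote by $\varphi_j$, for $j=1,\dots,N$.

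The network is simple, planar, and acyclic. Its maximum flow value is $4N$, and $24\rho N^2\le m\le26\rho N^2$.

**Theorem 4.1.** *In this network, consider a continuous curve of $\rho$-balanced flows. Suppose that its first flow belongs to a $\rho$-balanced pair with average product at least $1/N$, and that its last flow has at least $9/10$ of the maximum value. If the curve consists of polynomial arcs of degree at most $d$, then their number is at least*

$$\frac N{14d}\ge\frac1{72d}\sqrt{\frac m\rho}.$$

*Proof.* Take any $\rho$-balanced pair. Let $\mu$ be its smallest product, and put $p:=\pi/(2\mu)$. For a link from $u$ to $v$ with flow $\varphi$, adding the equations of its two arcs gives

$$p(u)-p(v)=\frac{w^+}{1-\varphi}-\frac{w^-}{\varphi}\quad\text{with }w^\pm\in[1,\rho].$$

Consequently,

$$\begin{aligned}
p(u)-p(v)\ge5\rho&\ \Longrightarrow\ \varphi>4/5,\\
p(v)-p(u)\ge5\rho&\ \Longrightarrow\ \varphi<1/5,\\
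\varphi\le1/(12\rho)&\ \Longrightarrow\ p(v)-p(u)\ge10\rho.
\end{aligned}\tag{4.1}$$

The links from $b_{j-1}$ to $b_j$ carry $\varphi_j+\dots+\varphi_N<N$ in total. One of them therefore carries at most $1/(12\rho)$, and

$$p(b_j)\ge p(b_{j-1})+10\rho. \tag{4.2}$$

It follows that $|p(b_j)-p(c)|<5\rho$ for at most one $j$. By (4.1), *in every $\rho$-balanced flow at most one $\varphi_j$ lies in $[1/5,4/5]$.*

Next, $p(c)<p(v^+)+5\rho$. Otherwise (4.1) would make the inflow of $c$ less than $2N/5+N$ and its outflow greater than $8N/5$. Likewise $p(b_0)>-5\rho$, since otherwise the inflow of $b_0$ would exceed $8N/5$ and its outflow would be less than $2N/5+N$.

At the initial pair, $\mu\ge1/(\rho N)$, so $p(v^+)\le\rho N/2$. For $j\ge N/5$, inequality (4.2) gives

$$p(b_j)-p(c)>\rho(10j-10-N/2)\ge5\rho.$$

Thus at least $4N/5$ of the $\varphi_j$ initially exceed $4/5$.

By conservation at $c$, the value of a flow is at most $4N-\sum_j\varphi_j$. The last flow therefore has $\sum_j\varphi_j\le2N/5$, and at most $N/2+1$ of its $\varphi_j$ are at least $1/5$. Hence at least $4N/5-N/2-1\ge N/5$ of the $\varphi_j$ cross the whole interval $[1/5,4/5]$. These crossings occur at disjoint times, so the curve has $\ell_\infty$-length at least $3N/25$.

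Finally, consider a polynomial arc $P:[-1,1]\to[0,1]^m$ of degree at most $d$. Bernstein's inequality states that a trigonometric polynomial $T$ of degree at most $d$ satisfies $\|T'\|_\infty\le d\|T\|_\infty$. Applied to each $P_e(\cos\theta)-1/2$, it bounds the $\ell_\infty$-speed of the arc by $d/2$ for $0\le\theta\le\pi$. Each arc thus has length at most $\pi d/2$, and at least $6N/(25\pi d)\ge N/(14d)$ arcs are needed. □

*Remark 4.1.* The weights may depend on the whole instance and may vary arbitrarily along the curve. A method covered by the theorem that always takes $m^{1/3+o(1)}$ straight steps must permit $\rho\ge m^{1/3-o(1)}$.

The network has $n>m/2$ vertices. Weights equal to a leverage score plus a term of order $n/m$, as used in [4] following [12], therefore have bounded ratio on it. Following such a path feasibly, with products within constant factors of their targets, requires $\Omega(\sqrt n)$ straight steps.

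### 4.2 Sharpness of the Dependence on $\rho$

**Proposition 4.2.** *For a linear program with $\nu$ inequalities, the segment between the primal-dual central points with products $\mu$ and $\mu'$ consists of $\rho$-balanced pairs, where*

$$\rho=1+\nu\sinh^2\!\Big(\frac14\ln\frac\mu{\mu'}\Big).$$

*Proof.* Let $(\xi,s)$ and $(\xi',s')$ be the endpoints, and put $\Delta_i:=\xi_is_i'+\xi_i's_i-2\sqrt{\mu\mu'}$. The arithmetic-geometric mean inequality gives $\Delta_i\ge0$. By (2.10), $\sum_i\Delta_i=\nu(\sqrt\mu-\sqrt{\mu'})^2$. At position $\theta\in[0,1]$ on the segment, the $i$th product equals

$$\big((1-\theta)\sqrt\mu+\theta\sqrt{\mu'}\big)^2+\theta(1-\theta)\Delta_i.$$

The first term is independent of $i$ and is at least $4\theta(1-\theta)\sqrt{\mu\mu'}$. The ratio of any two products is therefore at most $1+\nu(\sqrt\mu-\sqrt{\mu'})^2/(4\sqrt{\mu\mu'})$, which is the stated value. □

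For $2\le\rho\le\nu$, it follows that $O(\sqrt{\nu/\rho})$ such segments halve the gap. In the network above, the central flow is 90%-optimal once $\mu\le1/(130\rho N)$. Starting from $\mu=1/N$, this takes $O(\sqrt{m/\rho}\,\ln\rho)$ segments. For straight steps and $\rho\ge2$, Theorem 4.1 is thus sharp up to a factor $O(\ln\rho)$. This statement concerns the existence of the segments, and gives no algorithm for finding them.

## 5 Conclusions

The behavior found in [8] for redundant Klee–Minty cubes occurs, at the full order $\sqrt m$, in the irredundant 0/1 formulation of maximum bipartite matching; see Theorem 2.3 and Corollaries 2.4 and 2.5. For feasible $\rho$-balanced trajectories in directed unit-capacity networks, Theorem 4.1 and Proposition 4.2 determine up to logarithmic factors how many segments reweighting can save.

The results have the following limits.

- They bound iterations, not running time. They do not conflict with algorithms such as [5] that take many cheap steps.
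- They do not cover one-sided wide neighborhoods. By the proof of Proposition 4.2, a single segment halves the gap while keeping every product at least half the average. A lower bound there must restrict the search directions.
- The constants in Theorem 2.3 are very large. Both families are also highly regular, so a preprocessor that aggregates equivalent variables [9] would compress them.
- For a complete run on a matching problem, a factor $\ln m$ remains between our lower bound and the classical $O(\sqrt m\ln m)$.

It would be interesting to close this last gap, and to extend Theorem 4.1 to formulation (1.1).
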